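# A Sharp Noise Threshold for Shallow Vision Transformers: Margin, Attention Heads, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Liu and Chen (2023) analyze a one-layer Vision Transformer (ViT) on data labelled by a majority vote between two kinds of tokens. They explain its success by attention that concentrates on the fraction $\alpha$ of label-relevant tokens, and their guarantee requires token noise $\tau=O(\alpha)$. We determine how much noise this benefit of attention can survive. For three orthonormal patterns and $\tau=c/\log(1/\alpha)$, the best margin of the network has three phases, separated by explicit constants $c_1<c_2$. It is $\Theta(1)$ below $c_1$ and $\Theta(\tau)$ between $c_1$ and $c_2$. Above $c_2$ it is $\Theta(\alpha)$, which a network without attention also attains. The size of the key and query weights is unrestricted. The collapse affects learning: with weight decay, polylogarithmically many samples suffice below $c_1$, while $\alpha^{-2+o(1)}$ samples are necessary once $\tau\log(1/\alpha)\to\infty$. With a skip connection and $H\ge2$ heads, attention improves the margin by a factor $\exp(\Theta(\min\{H/\tau^2,\log(1/\alpha)\}))$. A second layer, or hard token pruning, restores a constant margin at constant noise.

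## 1 Introduction

A common explanation for the success of attention is that it finds the few informative tokens and suppresses the rest. Li et al. (2023) study this explanation for a ViT with one self-attention layer and a two-layer perceptron. Each of their tokens lies within distance $\tau$ of a pattern. Two patterns vote on the label, and the others form a background. They give a sample bound of order $\alpha^{-2}$ for stochastic gradient descent (SGD), and they use the concentration of attention to motivate token pruning.

Their bound involves a difference of the form $\alpha-\text{const}\cdot\tau$, so it applies when $\tau=O(\alpha)$. The data model itself allows constant noise, since the clusters stay well separated. Concentrated attention also removes the background noise, which is what forces $\tau=O(\alpha)$ for plain averaging. One may therefore expect the restriction to be an artifact of the proof. This leads to the question:

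<p align="center"><i>How much token noise can one attention layer tolerate while it both selects the relevant tokens and counts their votes?</i></p>

**Contributions.** The answer is $\Theta(1/\log(1/\alpha))$. To select a fraction $\alpha$ of the tokens, a head needs scores of size $\log(1/\alpha)$. Such scores turn a perturbation of size $\tau$ into a factor $\alpha^{\pm\Theta(\tau)}$ in the weight of a vote. We show that no perceptron can undo this distortion.

**First, we locate the threshold with exact constants.** The optimal margin drops twice, the second time from $\Theta(1/\log(1/\alpha))$ to $\Theta(\alpha)$. The lower bounds on the weights hold for every training algorithm and every perceptron width.

**Second, we show that noise changes the sample complexity.** At constant noise there is a fixed distribution on which every one-head network with readout norm $o(1/\alpha)$ has hinge loss close to that of the zero predictor. For training with weight decay, the rate $\alpha^{-2}$ then cannot be improved.

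**Third, we determine what repairs the failure.** At a fixed noise level, a skip connection and any fixed number of heads gain only a constant factor. A polynomial gain takes order $\log(1/\alpha)$ heads. Two single-head layers gain the full factor $1/\alpha$, and so does hard pruning.

### 1.1 Background and Related Work

**Attention on sparse tokens.** The advantage of attention over pooling or fully connected networks is established by Oymak et al. (2023), Sanford et al. (2023), Wang et al. (2024) and Barnfield et al. (2025). In those tasks the network must detect or retrieve the relevant tokens. In the model of Li et al. (2023) it must also compare two counts, and this comparison is the source of our lower bounds.

**Counting with attention.** Zhang et al. (2018) and Zhang and Xie (2019) observe that softmax normalization discards absolute counts. Yehudai et al. (2024) and Shaffy et al. (2026) prove that exact counting requires Lipschitz constants or norms that grow with the sequence length. These are the closest lower bounds, and they concern noiseless tokens. Our task is only to compare two counts that differ by a constant factor. Without noise, a readout of constant norm solves it at every length, so their obstructions do not apply.

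**Lower bounds for one layer.** Hahn (2020) limits attention through its sensitivity to individual tokens. Hsu (2026) and Rajaraman et al. (2026) bound the number of heads needed for parity. Our constructions of indistinguishable inputs use classical ideas: convex duality for moment problems, Prony's annihilating polynomials, and Le Cam's two-point method. The generalization upper bound is a covering argument in the manner of Zhang (2002) and Edelman et al. (2022).

**Notations.** We write $\ell=\log(1/\alpha)$. Vector norms are Euclidean. Asymptotic statements refer to $\alpha\to0$. Implicit constants may depend on the parameters declared fixed, but not on $\alpha$, the dimension $d$, or the length $L$.

## 2 Problem Formulation and Learning Algorithm

An input $X=(x_1,\dots,x_L)$ consists of unit vectors in $\mathbb R^d$ and has a label $y\in\{\pm1\}$. A query vector $u$ produces the attention output
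$$
o_u(X)=\frac{\sum_i e^{u^\top x_i}x_i}{\sum_i e^{u^\top x_i}} .
$$
The ViT of Li et al. (2023) is
$$
F(X)=\frac1L\sum_{l=1}^L a_{(l)}^\top\,\mathrm{Relu}\big(W_OW_V\,o_{Wx_l}(X)\big),\qquad W=W_K^\top W_Q. \tag{1}
$$
Its generalization error is the population hinge loss $f(F)=\mathbb E\max\{1-yF(X),0\}$. We write $f_N$ for the empirical loss on $N$ samples.

We work with larger classes. The class $\mathcal F_0(\Lambda)$ consists of the networks
$$
F(X)=\frac1L\sum_l g_l\big(o_{q(x_l)}(X)\big),
$$
where $q$ is any affine map and each readout $g_l$ is any $\Lambda$-Lipschitz function. It contains (1) with $\Lambda=\max_l\|a_{(l)}\|\,\|W_OW_V\|$.

For $H\ge1$, the class $\mathcal F_H(\Lambda)$ has $H$ heads and a skip connection:
$$
F(X)=\frac1L\sum_l g_l\big(x_l,\,o_{q_1(x_l)}(X),\dots,o_{q_H(x_l)}(X)\big).
$$
Here each $q_h$ is affine, and $g_l$ is $\Lambda$-Lipschitz with respect to the maximum of the norms of its $H+1$ arguments. Thus $\mathcal F_0\subset\mathcal F_1\subset\mathcal F_2\subset\cdots$. The maps $q_h$ are never assumed bounded.

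Only Theorem 3 refers to a learning rule. There we use (1) with a fixed common output vector $a_{(l)}=a\in\{\pm1/\sqrt m\}^m$, half of whose entries are positive. We let $\hat F_\lambda$ be any global minimizer of
$$
f_N+\lambda\,\mathrm{Pen},\qquad \mathrm{Pen}=\|W_Q\|_F^2+\|W_K\|_F^2+\|W_V\|_F^2+\|W_O\|_F^2,\qquad\lambda>0. \tag{2}
$$

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**(P1) Selection distorts counting.** A head that amplifies the voting tokens over the background must give unequal weights to noisy copies of the same pattern. It can amplify by at most $\exp((c_2+o(1))/\tau)$ before opposite labels produce essentially the same output.

**(P2) Above the threshold, attention gives no advantage.** At almost every position, the perceptron receives nearly the same vector under both labels. Only the $O(\alpha L)$ voting positions can tell the labels apart, so the margin is $O(\alpha)$.

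**(P3) Pruning is stronger than sparse attention.** Pruning selects tokens without reweighting those that remain. It therefore tolerates constant noise.

### 3.2 Data Model

Let $\mu_1,\mu_2,\mu_3$ be orthonormal and let $0<\tau<\sqrt2/4$. This is the range $\tau<\kappa/4$ of Li et al. (2023), where $\kappa$ is the distance between patterns. Every token lies in one of the caps
$$
\mathcal C_j=\{x:\|x\|=1,\ \|x-\mu_j\|\le\tau\}.
$$
Let $n_j$ count the tokens in $\mathcal C_j$. The label is $y=\mathrm{sign}(n_1-n_2)$, and $\mathcal C_3$ is the background. There are $n_*=\max(n_1,n_2)$ label-relevant tokens and $n_\#=\min(n_1,n_2)$ confusion tokens.

Fix $\rho>1$. An input is *admissible* if
$$
n_*\ge\alpha L\qquad\text{and}\qquad n_*\ge\rho\,n_\#.
$$
Li et al. impose conditions of this kind on average. We impose them on every input, which makes the task easier. All the hard inputs below have $n_*=\Theta(\alpha L)$. We assume $L\ge\alpha^{-2}$ throughout, so that rounding token counts is harmless.

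For $H\ge0$, define the optimal margin
$$
\Gamma_H=\sup_{F\in\mathcal F_H(1)}\ \inf_{X\text{ admissible}}\ yF(X).
$$
On a distribution whose support is the whole admissible set, continuity shows that $f(F)=0$ if and only if $yF\ge1$ on that set. So $1/\Gamma_H$ is the infimum of the values $\Lambda$ that permit *zero generalization error*, the goal of Li et al. A network without attention can classify each token and average the results, which gives margin $\Theta(\alpha)$. Hence $\Gamma_H/\alpha$ measures the benefit of attention.

### 3.3 Formal Theoretical Results

Define
$$
S(s)=\max_{|t|\le1}\ e^{st}(\cosh s-t\sinh s).
$$
This is Specht's ratio (Specht, 1960), the largest ratio between weighted arithmetic and geometric means of $e^s$ and $e^{-s}$. Let $s_2>0$ solve $e^{2s_2}S(s_2)=\rho^2$, and put
$$
c_1=\frac{\log\rho}{\sqrt2},\qquad c_2=\sqrt2\,s_2 .
$$
Then $c_1<c_2<2c_1$. For $\rho=2$, we have $c_1\approx0.49$ and $c_2\approx0.85$.

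**Theorem 1 (Noise threshold of the shallow ViT).** *Fix $c>0$ and let $\tau=c/\log(1/\alpha)$. For every $d\ge3$,*
$$
\Gamma_0=\begin{cases}\Theta(1),&c<c_1,\\ \Theta(\tau),&c_1<c<c_2,\\ \Theta(\alpha),&c>c_2.\end{cases}
$$
*The first conclusion also holds for all smaller $\tau$, and the last for all larger $\tau<\sqrt2/4$. In the first case the order is attained by a network of the form (1) with $W$ of rank one and norm $O(\ell)$.*

**Remark 1 (How far the noise condition can be relaxed).** The architecture (1) supports a constant margin well beyond $\tau=O(\alpha)$, up to $c_1/\ell$ and no further. Above $c_2/\ell$, zero generalization error requires $\max_l\|a_{(l)}\|\,\|W_OW_V\|=\Omega(1/\alpha)$, whatever $W_K$ and $W_Q$ are. The constructions for the last two phases use biases in the perceptron. The upper bounds on the margin hold with or without biases.

The hard inputs in Theorem 1 depend on the network. The next theorem gives one distribution that is hard for all networks.

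**Theorem 2 (A fixed hard distribution).** *For each $\varepsilon\in(0,1)$ there is $C=C(\rho,\varepsilon)$ with the following property. For all $\alpha\le1/C$ and $0<\tau<\sqrt2/4$, there is a distribution on admissible inputs, with balanced labels and $n_*\le C\alpha L$, on which every $F\in\mathcal F_1(\Lambda)$ satisfies*
$$
f(F)\ge1-\varepsilon-\Lambda\,\alpha\,e^{C/\tau}.
$$

**Theorem 3 (Sample complexity with weight decay).**

*(i) Fix $c<c_1$ and let $\tau\le c/\ell$ and $\lambda=N^{-1/4}$. For every dimension and every distribution on admissible inputs, with probability at least $0.99$,*
$$
f(\hat F_\lambda)=O\Big(\ell^2\big(\log(NL)/N\big)^{1/4}\Big).
$$

*(ii) For each $\varepsilon\in(0,1)$ there is $C=C(\rho,\varepsilon)$ with the following property. For all $\alpha\le1/C$, $0<\tau<\sqrt2/4$ and $N$, there is a distribution on admissible inputs in dimension $100N^2+3$, with $n_*\le C\alpha L$, such that with probability at least $0.99$, for all $\lambda>0$,*
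$$
f(\hat F_\lambda)\ge1-\varepsilon-\sqrt N\,\alpha\,e^{C/\tau}.
$$

**Remark 2 (The exponent 2).** Take $L=\mathrm{poly}(1/\alpha)$ and ask for hinge loss $1/2$, uniformly in the dimension. Below $c_1/\ell$, polylogarithmically many samples suffice. If $\tau\ell\to\infty$, then $\alpha^{-2+o(1)}$ samples are necessary. At constant noise, $\Omega(\alpha^{-2})$ are necessary.

**Theorem 4 (Heads and skip connections).** *Let $\mathcal E_1=1/\tau$, and let $\mathcal E_H=H/\tau^2$ for $H\ge2$. There are $\tau_0,\alpha_0>0$ such that, for $\tau\le\tau_0$, $\alpha\le\alpha_0$, $H\ge1$ and $d\ge H+3$,*
$$
\log\frac{\Gamma_H}{\alpha}=\Theta\big(\min\{\mathcal E_H,\ \ell\}\big).
$$
*All constants depend only on $\rho$. The upper bound holds for every $\tau<\sqrt2/4$.*

**Proposition 1 (Depth and pruning).** *Let $\tau<\sqrt2/4$.*

*(i) Two single-head attention layers, each followed by an $O(1)$-Lipschitz two-layer perceptron, attain margin $\Omega(1)$.*

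*(ii) Discard the tokens with $(\mu_1+\mu_2)^\top x<1/2$. Uniform attention on the rest, with the readout $(\mu_1-\mu_2)^\top o$, attains margin at least $\frac{\rho-1}{\rho+1}-\sqrt2\tau$.*

**Remark 3 (Separation).** At a small constant noise level, one layer with any fixed number of heads has margin $\Theta(\alpha)$ when $d\ge H+3$. Two layers, or one pruning step, have margin $\Theta(1)$.

**Proof idea sketch.** The hard inputs of Theorem 1 lie on the circle through the three patterns. For a fixed query, the attention outputs of each class form a convex set. If the two sets are disjoint, an affine function separates them, so a nonlinear perceptron adds nothing. The separating function must roughly cancel the exponential variation of the attention weights within the caps. By concavity, it leaves a factor of at least $S(s)$ on either cap. It also cannot slope the right way on both, so it leaves a factor $e^{2s}$ on one of them. This gives the equation for $s_2$. If no background query amplifies strongly, a small shift of the background hides the votes.

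**Technical novelty.** A sensitivity bound cannot prove these results, because the attention scores are unbounded and a single token can change every output. We instead match the attention outputs of two oppositely labelled inputs.

## 4 Conclusion

In the majority-vote model, the benefit of one attention head ends at noise of order $1/\log(1/\alpha)$, long before the clusters overlap. Additional heads postpone the failure at the rate given by Theorem 4. Depth and pruning remove it.

The results have the following limits. The noise is bounded and otherwise arbitrary, and there are no positional encodings, both as in Li et al. (2023). The impossibility results extend to more than three patterns, since extra patterns need not be used, but we prove the constants sharp only for three. We do not treat the critical values $c=c_1$ and $c=c_2$. Theorems 2 and 3 concern hinge loss rather than classification error. We do not show that SGD finds the networks that succeed below $c_1$.

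---

# Appendix

Appendix A collects basic tools. Appendix B states the key lemma and derives Theorem 1 and Proposition 1. Appendix C proves the key lemma. Appendix D proves Theorems 2 and 3. Appendix E treats several heads.

## A Preliminaries

Put $k=\lceil\alpha L\rceil$. Then $1/k\le\alpha$ and $k\le2\alpha L$. We take $\alpha$ small enough that $O(k)$ tokens fill at most half of an input.

For $x\in\mathcal C_j$ we have $\mu_j^\top x\ge1-\tau^2/2$, and $|\mu_i^\top x|\le\tau$ for $i\ne j$. Distinct caps are more than $1/\sqrt2$ apart.

The function
$$
e^{st}(\cosh s-t\sinh s)=\tfrac{1-t}{2}e^{s(1+t)}+\tfrac{1+t}{2}e^{-s(1-t)}
$$
is convex in $s$, with value $1$ and derivative $0$ at $s=0$. So it is at least $1$ for $|t|\le1$. It follows that $S$ is even and increasing in $|s|$, with $1<S(s)<e^{2s}$ for $s>0$. This gives $c_1<c_2<2c_1$.

We allow real token counts by defining $o_u(\nu)$ for a positive, finitely supported measure $\nu$ on the sphere.

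**Lemma 1.** *For any two such measures,*
$$
\|o_u(\nu)-o_u(\nu')\|\le\frac{2\int e^{u^\top x}\,d|\nu-\nu'|}{\int e^{u^\top x}\,d\nu}.
$$
*In particular, changing each count by a relative amount at most $\eta$ moves the output by at most $2\eta$.*

*Proof.* The difference equals $\int(x-o_u(\nu'))e^{u^\top x}\,d(\nu-\nu')\big/\int e^{u^\top x}d\nu$, and $\|x-o_u(\nu')\|\le2$. ∎

**Lemma 2.** *Suppose all but $K\alpha L$ tokens of $X$ equal $b$, and all but $K\alpha L$ tokens of $X'$ equal $b'$. Let $F\in\mathcal F_0(\Lambda)$, or let $F\in\mathcal F_H(\Lambda)$ and $b=b'$. Then*
$$
|F(X)-F(X')|\le\Lambda\Big(\max_h\|o_{q_h(b)}(X)-o_{q_h(b')}(X')\|+4K\alpha\Big).
$$

*Proof.* The first term bounds the difference of the readouts at each position holding $b$ in $X$ and $b'$ in $X'$. At most $2K\alpha L$ positions remain, and at each of them the readouts differ by at most $2\Lambda$. ∎

If $X$ and $X'$ are admissible with opposite labels, the margin of $F$ is at most $|F(X)-F(X')|/2$. In particular, $\Gamma_H\le1$.

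**Lemma 3.** *Let $q(x)=4\log(10L)\,x$ and $\chi(t)=6\,\mathrm{Relu}(t-\frac12)-6\,\mathrm{Relu}(t-\frac23)$. Then $\chi(\mu_j^\top o_{q(x_l)}(X))=\mathbf 1\{x_l\in\mathcal C_j\}$. Consequently $\Gamma_0=\Omega(\alpha)$ for all $\tau<\sqrt2/4$.*

*Proof.* Tokens in different caps have inner product below $3/4$, while $x_l^\top x_l=1$. So at most $0.1$ of the attention leaves the cap of $x_l$. Hence $\mu_j^\top o>2/3$ for that cap and $\mu_j^\top o<1/2$ for the others. The readout $\chi(\mu_1^\top o)-\chi(\mu_2^\top o)$ gives $F=(n_1-n_2)/L$. ∎

**The circle through the patterns.** Let $e=\mu_1+\mu_2+\mu_3$ and
$$
x(\theta)=\frac e3+\cos\theta\,\frac{\mu_1+\mu_2-2\mu_3}{3}+\sin\theta\,\frac{\mu_1-\mu_2}{\sqrt3}.
$$
These unit vectors form a circle of radius $\sqrt{2/3}$ in the plane $e^\top x=1$. We have $x(\pi/3)=\mu_1$, $x(-\pi/3)=\mu_2$ and $x(\pi)=\mu_3$.

For a query $u$, define $A=A(u)$ and $B=B(u)$ by $u^\top x(\theta)=\text{const}+A\cos\theta+B\sin\theta$. Then
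$$
u^\top(\mu_1-\mu_3)=\tfrac32A+\tfrac{\sqrt3}2B,\qquad u^\top(\mu_2-\mu_3)=\tfrac32A-\tfrac{\sqrt3}2B. \tag{3}
$$

For small $\delta>0$ and $t\in[-1,1]$, let $x_\pm(t)$ be the point of the circle with
$$
\cos\theta=\tfrac12+\delta t,\qquad\sin\theta=\pm\omega(t),\qquad\omega(t)=\sqrt{1-(\tfrac12+\delta t)^2}.
$$
We call these two curves the $\delta$-arcs. Let $\delta_\tau$ be the largest $\delta$ for which they lie in $\mathcal C_1$ and $\mathcal C_2$. Since $|d\cos\theta/d\theta|=\sqrt3/2$ at $\theta=\pi/3$,
$$
\delta_\tau=(1+O(\tau))\,\frac{3\tau}{2\sqrt2}. \tag{4}
$$

## B Proof of Theorem 1 and Proposition 1

The upper bounds rest on the following lemma.

**Lemma 4.** *Let $\tau$ and $\alpha$ be sufficiently small in terms of $\rho$. For every $u\in\mathbb R^d$ and $b\in\mathcal C_3$, at least one of the following holds, with constants depending only on $\rho$.*

*(a) There are admissible $X,X'$ with opposite labels, each with all but $O(k)$ tokens equal to $b$, such that $\|o_u(X)-o_u(X')\|=O(\alpha)$.*

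*(b) $|B|=O(\log(1/\tau))$ and $|A|\,\delta_\tau\le s_2+O(\tau\log(1/\tau))$.*

The admissible set grows with $\tau$, so $\Gamma_0$ is nonincreasing in $\tau$. Together with Lemma 3 and $\Gamma_0\le1$, this reduces Theorem 1 to the three statements below for $\tau=c/\ell$.

### B.1 The margin is $O(\alpha)$ for $c>c_2$

Let $F\in\mathcal F_0(1)$, and let $I$ be the part of the circle inside $\mathcal C_3$. If Lemma 4(a) holds for some $b\in I$ with $u=q(b)$, then Lemma 2 finishes the proof.

Otherwise (b) holds for $u=q(b)$ at every $b\in I$. By (4),
$$
\tfrac32|A(q(b))|\le(c_2/c+o(1))\,\ell,\qquad|B(q(b))|=O(\log\ell).
$$
Since $q$ is affine, $A(q(x(\theta)))$ and $B(q(x(\theta)))$ are trigonometric polynomials of degree one. They are $O(\ell)$ on an interval of length $\Theta(1/\ell)$. Interpolation at three equally spaced points shows that their derivatives are $O(\ell^3)$.

By symmetry, assume $B(q(\mu_3))\ge0$. Put $w=\exp(q(\mu_3)^\top(\mu_1-\mu_3))$. By (3), $\alpha w\le\alpha^\gamma$ for a constant $\gamma>0$.

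Let $X'$ have $4k$ copies of $\mu_1$ and $\lceil4\rho k\rceil$ copies of $\mu_2$, with all other tokens equal to $\mu_3$. It is admissible with label $-1$. Its output at the query $q(\mu_3)$ is
$$
o'=p_1\mu_1+p_2\mu_2+(1-p)\mu_3,\qquad p=p_1+p_2.
$$
Because $\mu_2$ has no more weight than $\mu_1$,
$$
\frac{4kw}{L}\le\frac p{1-p}=O\Big(\frac{kw}L\Big)=O(\alpha^\gamma). \tag{5}
$$

The line from $\mu_1$ through $o'$ meets the circle again at a point $b$. Write $o'=\hat p\mu_1+(1-\hat p)b$. Then $1-\|o'\|^2=\hat p(1-\hat p)\|\mu_1-b\|^2$ and $\|o'-\mu_1\|=(1-\hat p)\|\mu_1-b\|$. Therefore
$$
\frac{\hat p}{1-\hat p}=\frac{1-\|o'\|^2}{\|o'-\mu_1\|^2}=\frac{2p+O(p^2)}{2+O(p)}=(1+o(1))\,p.
$$
It follows that $\|b-\mu_3\|=O(p)$. So $b\in I$, and
$$
q(b)^\top(\mu_1-b)=\log w+O(\ell^3p)=\log w+o(1).
$$

Consider $n$ copies of $\mu_1$ and $L-n$ copies of $b$. Their output at the query $q(b)$ equals $o'$ exactly when
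$$
\frac n{L-n}\,e^{q(b)^\top(\mu_1-b)}=\frac{\hat p}{1-\hat p}.
$$
By (5), the real solution satisfies $k\le n=O(k)$. Rounding $n$ up gives an admissible input $X$ with label $+1$. By Lemma 1, its output is within $O(1/k)=O(\alpha)$ of $o'$. Lemma 2 gives $|F(X)-F(X')|=O(\alpha)$. ∎

### B.2 The margin is $O(\tau)$ for $c>c_1$

Let $F\in\mathcal F_0(1)$, and take $b=\mu_3$ and $u=q(\mu_3)$. As before, we may assume Lemma 4(b). Fix $\gamma>0$ with $(1-\gamma)c>c_1$.

Suppose $\frac32A\le(1-\gamma)\ell$. Compare $k$ copies of $\mu_1$ with $k$ copies of $\mu_2$, each on the background $\mu_3$. By (3), both outputs are within $\alpha^\gamma\ell^{O(1)}=o(\tau)$ of $\mu_3$.

Otherwise $2A\delta_\tau\ge\sqrt2(1-\gamma)c-o(1)$, which exceeds $\log\rho$ by a constant. The term $B\omega(t)$ varies by $o(1)$. So each $\delta_\tau$-arc contains a heavier and a lighter token whose weights $e^{u^\top x}$ have ratio exactly $\lceil\rho k\rceil/k$.

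Let $X$ have $\lceil\rho k\rceil$ lighter tokens in $\mathcal C_1$ and $k$ heavier tokens in $\mathcal C_2$. Let $X'$ have $k$ heavier tokens in $\mathcal C_1$ and $\lceil\rho k\rceil$ lighter tokens in $\mathcal C_2$. Fill both with $\mu_3$. Each cap has the same total weight in the two inputs, so the outputs differ by at most $2\tau$.

In both cases Lemma 2 bounds the margin by $O(\tau)$. ∎

### B.3 The margin is $\Omega(1)$ for $c<c_1$ and $\Omega(\tau)$ for $c<c_2$

Let $\gamma>0$ and $E\ge0$ be constants, and put
$$
v=\mu_1+\mu_2-\mu_3,\qquad q(x)=(e^\top x)\Big(\tfrac12(1+\gamma)\ell\,v+E\mu_1\Big),
$$
$$
t(x)=\frac{v^\top x-1}{\sqrt2\,\tau},\qquad s=\frac{(1+\gamma)c}{\sqrt2}.
$$
Every token has $e^\top x=1+O(\tau)$. Every token in $\mathcal C_1\cup\mathcal C_2$ has $|t(x)|\le1+O(\tau)$. Up to a common factor depending on the query, the attention weights are therefore
$$
(1+O(\tau))e^{E+st(x)}\ \text{ on }\mathcal C_1,\qquad(1+O(\tau))e^{st(x)}\ \text{ on }\mathcal C_2,\qquad O(\alpha^{1+\gamma})\ \text{ on }\mathcal C_3 .
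$$
On an admissible input, the total weight is $\Theta(n_*)$, and the background contributes $O(\alpha^\gamma n_*)$.

If $c<c_1$, take $E=0$ and choose $\gamma$ so that $e^{2s}<\rho$. The readout $g(o)=(\mu_1-\mu_2)^\top o$ satisfies, at every position,
$$
y\,g(o)\ge\frac{\rho e^{-s}-e^s}{\rho e^{-s}+e^s}-o(1).
$$
A linear readout is a difference of two Relu units, so this network has the form (1).

If $c<c_2$, choose $\gamma$ so that $e^s\sqrt S<\rho$, where $S=S(s)$. Take
$$
g(o)=\tau\Big[e^{-E}\big(\cosh s\cdot\mu_1^\top o-\sinh s\cdot t(o)\big)-\sqrt S\,\mu_2^\top o\Big].
$$
This function is affine and $O(1)$-Lipschitz, and it is $O(1)$ on the unit ball. So $g(o)$ is the weighted average of the values $g(x_i)$. The product of the weight of a token and $g(x)/\tau$ equals
$$
e^{st}(\cosh s-t\sinh s)+o(1)\in[1-o(1),\,S+o(1)]\quad\text{on }\mathcal C_1,
$$
$$
-e^{st}\big(\sqrt S+O(e^{-E})\big)+o(1)\quad\text{on }\mathcal C_2 .
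$$
The background contributes $O(\alpha^\gamma n_*/\tau)=o(n_*)$ to the sum of these products.

For $y=1$, the sum is at least $n_*\big(1-e^s\sqrt S/\rho-O(e^{-E})-o(1)\big)$. For $y=-1$, its negative is at least $n_*\big(e^{-s}\sqrt S-S/\rho-O(e^{-E})-o(1)\big)$. Both are $\Omega(n_*)$ when $E$ is a large enough constant. Hence $y\,g(o)=\Omega(\tau)$. This completes the proof of Theorem 1. ∎

### B.4 Proof of Proposition 1

(i) In the first layer, use the attention of Lemma 3 followed by the perceptron
$$
o\mapsto\mu_3+\sum_{j=1,2}\chi(\mu_j^\top o)(\mu_j-\mu_3).
$$
This replaces each token by its clean pattern. In the second layer, use the network of B.3 with $c=c_1/2$.

(ii) The score $(\mu_1+\mu_2)^\top x$ is at least $1-\sqrt2\tau>1/2$ on $\mathcal C_1\cup\mathcal C_2$. It is at most $\sqrt2\tau<1/2$ on $\mathcal C_3$. So exactly the voting tokens remain. The output is then within $\sqrt2\tau$ of $(n_1-n_2)/(n_1+n_2)$. ∎

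## C Proof of Lemma 4

Let $\delta=\min\{\delta_\tau,\ (s_2+1)/(|A|+|B|)\}$. The score $u^\top x$ varies by $O(1)$ on each $\delta$-arc. In the three-dimensional span of the patterns, define
$$
K_\pm=\mathrm{conv}\{e^{u^\top x_\pm(t)}x_\pm(t):|t|\le1\},\qquad P=\rho K_++K_-,\qquad Q=K_++\rho K_- .
$$
These are compact convex subsets of the half-space $e^\top x>0$.

**Case 1: a point of $P$ is a positive multiple of a point of $Q$.** By Carathéodory's theorem, there are measures $\nu,\nu'$ with at most four atoms on each arc such that
$$
\int e^{u^\top x}x\,d\nu=\int e^{u^\top x}x\,d\nu'.
$$
Here $\nu$ has masses $(\rho n,n)$ on the two arcs, and $\nu'$ has masses $(n',\rho n')$.

Taking the inner product with $e$ shows that the total weights also agree. The weights vary by a bounded factor on each arc, so $n'/n=\Theta(1)$. Scale both measures so that $\min(n,n')=k$, and add $L$ copies of $b$ to each. The two outputs are then equal.

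Round the counts up on the majority arc and down on the minority arc. Then remove $O(k)$ copies of $b$ so that the length is $L$. This gives admissible inputs with opposite labels.

Each arc had mass at least $k$, so a single token on it carries an $O(1/k)$ share of the total weight. By Lemma 1, each output moves by $O(1/k+k/L)=O(\alpha)$. This is (a).

**Case 2: otherwise.** The radial projections of $P$ and $Q$ onto the plane $e^\top x=1$ are disjoint compact convex sets. So some linear function $v$ is positive on $P$ and negative on $Q$.

Put $\varphi_\pm(t)=\pm e^{u^\top x_\pm(t)}v(x_\pm(t))$. The separation says that
$$
\max\varphi_-<\rho\min\varphi_+,\qquad\max\varphi_+<\rho\min\varphi_- . \tag{6}
$$
Combining these gives $\min\varphi_\pm<\rho^2\min\varphi_\pm$, so both functions are positive.

Write $v(x(\theta))=w_0+w_1\cos\theta+w_2\sin\theta$. The positive functions
$$
v_\pm(t):=\pm v(x_\pm(t))=\pm\big(w_0+w_1(\tfrac12+\delta t)\big)+w_2\,\omega(t)
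$$
have sum $2w_2\omega(t)$. So $w_2>0$, and we normalize $w_2=1$. Then $v_\pm\le2$ and $v_\pm''=\omega''\le-\delta^2$. Up to a common positive constant,
$$
\varphi_\pm(t)=e^{\pm B\omega(t)}G_\pm(t),\qquad G_\pm(t)=e^{st}v_\pm(t),\qquad s=A\delta.
$$

*The bound on $B$.* Strong concavity and positivity at the endpoints give $v_\pm(0)\ge\delta^2/2$. Evaluating (6) at $t=0$ yields $e^{\sqrt3|B|}\le4\rho/\delta^2$. So $|B|=O(\log(1/\delta))$, and $B\omega(t)$ varies by $O(\eta)$, where $\eta=\delta\log(1/\delta)$. Multiplying the two inequalities in (6) now gives
$$
\frac{\max G_+}{\min G_+}\cdot\frac{\max G_-}{\min G_-}\le\rho^2e^{O(\eta)}. \tag{7}
$$

*Both ratios are at least $S(s)$.* By concavity of $v_\pm$,
$$
G_\pm(t)\ge e^{st}\Big(\tfrac{1-t}2e^{s}G_\pm(-1)+\tfrac{1+t}2e^{-s}G_\pm(1)\Big)\ge e^{st}(\cosh s-t\sinh s)\min G_\pm .
$$

*One ratio is at least $(1-O(\delta))e^{2|s|}$.* Suppose $s\ge0$. Since $v_++v_-=2\omega$,
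$$
v_+(1)+v_-(1)\ge(1-O(\delta))\big(v_+(-1)+v_-(-1)\big).
$$
So $G_\pm(1)/G_\pm(-1)\ge(1-O(\delta))e^{2s}$ for one choice of sign. If $s<0$, exchange the endpoints.

Now (7) implies $e^{2|s|}S(s)\le\rho^2e^{O(\eta)}$, and therefore $|s|\le s_2+O(\eta)$. For small $\tau$ this gives $(|A|+|B|)\delta<s_2+1$. By the definition of $\delta$, we conclude that $\delta=\delta_\tau$. This is (b). ∎

## D Proof of Theorems 2 and 3

### D.1 Proof of Theorem 2

**The distribution.** Let $J=\lceil2/\varepsilon\rceil$, $k_i=\lceil7\rho\rceil^ik$ and $K=\lceil7\rho\rceil^J$. Draw $y$ uniformly from $\{\pm1\}$ and $i$ uniformly from $\{1,\dots,J\}$. Include $k_i$ clean copies of the winning pattern and $k_{i-1}$ clean copies of the losing pattern.

Put $\psi=\tau/3$. Include each of the six noisy tokens $x(\pm(\pi/3-j\psi))$, $j=1,2,3$, with an independent count that is uniform on $\{k+1,\dots,2k\}$. Fill the remaining positions with $\mu_3$, and order the tokens at random. The input is admissible because $k_i\ge\rho(k_{i-1}+6k)$.

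**The coupling.** Let $F\in\mathcal F_1(\Lambda)$ and $u=q_1(\mu_3)$. By symmetry, assume $B\ge0$. We couple a positive input $X$ with a negative input $X'$.

With probability $1-1/J$, we can give them the clean counts $(k_i,k_{i-1})$ and $(k_i,k_{i+1})$ for a common $i$. Then $X'$ has $D\le Kk$ additional copies of $\mu_2$. Put $T=9\log(9KJ)/\tau$.

Suppose first that $u^\top(\mu_2-\mu_3)\le T$. Give both inputs the same noisy counts. By Lemma 1, their outputs differ by $O(\alpha e^T)$.

Otherwise (3) gives $A>2T/3$. Let $z_j=x(-\pi/3+j\psi)$. Since $A,B\ge0$ and $3\psi<\pi/6$,
$$
u^\top(z_j-\mu_2)\ge A\psi/2\ge T\tau/9\qquad(j=1,2,3).
$$
Equally spaced points on a circle satisfy $\mu_2=\sum_j\kappa_jz_j$ with
$$
(\kappa_1,\kappa_2,\kappa_3)=(1+2\cos\psi,\ -1-2\cos\psi,\ 1),\qquad\textstyle\sum_j\kappa_j=1.
$$
So $D$ copies of $\mu_2$ contribute to the numerator and denominator of $o_u$ exactly as much as the signed counts
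$$
\Delta_j=D\kappa_je^{u^\top(\mu_2-z_j)},\qquad|\Delta_j|\le3Kk\,e^{-T\tau/9}=\frac k{3J},
$$
of the tokens $z_j$.

Round each $\Delta_j$ toward zero to an integer $\Delta_j'$. Couple the counts of $z_j$ so that the count in $X$ is the count in $X'$ plus $\Delta'_j$, and keep the other noisy counts equal. A uniform distribution on $k$ consecutive integers is at total variation distance $|\Delta_j'|/k$ from this shift of itself. So the coupling fails with probability at most $1/J$. When it succeeds, Lemma 1 shows that the outputs differ by $O(1/k+\alpha)=O(\alpha)$.

**The loss.** In both cases, Lemma 2 gives $|F(X)-F(X')|=O(\Lambda\alpha e^T)$ with probability at least $1-2/J$. The two hinge losses are nonnegative, and their sum is at least $2-|F(X)-F(X')|$. Hence $f(F)\ge1-2/J-O(\Lambda\alpha e^T)$. ∎

### D.2 Proof of Theorem 3

Two observations are used in both parts. A network (1) has $\Lambda\le\|W_O\|\,\|W_V\|\le\mathrm{Pen}/2$. Also, $W_OW_V=2aw^\top$ realizes the linear readout $w^\top o$, at a penalty of $4\|w\|$.

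**(ii)** Draw $z$ uniformly from $100N^2$ orthonormal vectors orthogonal to the patterns. Put
$$
b=\sqrt{1-\tau^2/4}\;\mu_3+\tfrac\tau2z\in\mathcal C_3.
$$
Then sample as in D.1, with the orthonormal triple $(\mu_1,\mu_2,b)$ in place of $(\mu_1,\mu_2,\mu_3)$. The inputs are admissible. The bound of Theorem 2 holds conditionally on $z$, and hence for the mixture.

With probability at least $0.99$, the vectors $z^1,\dots,z^N$ of the training set are distinct. The mean token of sample $n$ has component at least $\tau/4$ along $z^n$ and component zero along the others. So $W_K=W_Q=0$ and $w=\frac4\tau\sum_ny^nz^n$ give $f_N=0$ with $\mathrm{Pen}=16\sqrt N/\tau$.

Every minimizer of (2) has at most this penalty. It therefore belongs to $\mathcal F_1(8\sqrt N/\tau)$. Apply Theorem 2 and enlarge $C$.

**(i)** The first network of B.3, with its readout rescaled, has zero loss and penalty at most $R=O(\ell)$. So $f_N(\hat F_\lambda)\le\lambda R$, and $\hat F_\lambda$ lies in the class with $\|W\|_F\le R$ and $\|W_OW_V\|_F\le R$. We bound the Rademacher complexity of this class.

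Fix $\eta\le1$. The scores on the sample are the inner products of $W$ with $NL^2$ matrices $x_ix_l^\top$ of unit norm. Start from $W'=0$. While some score of $W'$ is off by more than $\eta$, add the corresponding matrix $\pm\eta\,x_ix_l^\top$ to $W'$. Each step lowers $\|W-W'\|_F^2$ by at least $\eta^2$. So a family of $\mathcal N\le(2NL^2+1)^{R^2/\eta^2}$ matrices approximates all scores within $\eta$. By Lemma 1, this changes $F$ by $O(R\eta)$.

For fixed $W'$, the rows $v_i$ of $W_OW_V$ satisfy $\sum_i|a_i|\,\|v_i\|\le R$. The contraction inequality, applied at each position, bounds the Rademacher complexity by $2R/\sqrt N$. Since $|F|\le R$, taking the union over $W'$ adds $O(R\sqrt{\log\mathcal N/N})$. The total is
$$
O\Big(R\eta+R^2\eta^{-1}\sqrt{\log(NL)/N}\Big).
$$
Take $\eta=(\log(NL)/N)^{1/4}$ and apply the standard Rademacher generalization bound. If this $\eta$ exceeds $1$, the claim follows from $f\le1+R$. ∎

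## E Extension to Multi-Head Networks with Skip Connections

We prove Theorem 4.

### E.1 Upper bound

We always have $\log(\Gamma_H/\alpha)\le\ell$. For $H=1$, Theorem 2 with $\varepsilon=1/2$ gives $\Gamma_1\le2\alpha e^{C/\tau}$. It remains to treat $H\ge2$ with $H/\tau^2\le\ell$.

Let $F\in\mathcal F_H(1)$ and $u_h=q_h(\mu_3)$. Since $d\ge H+3$, there is a unit vector $z$ orthogonal to $\mu_1,\mu_3,u_1,\dots,u_H$. Fix an integer $p_0$ with $2^{p_0}\ge3\rho^2$, and put
$$
n=2H,\qquad p=2n+p_0,\qquad\Delta=\frac{\tau^2}{2(p+n)},\qquad r_i=(p+n-i)\Delta .
$$
For $0\le i<p+n$, *pair $i$* consists of the two tokens
$$
(1-r_i)\mu_1+r_i\mu_3\pm\sqrt{2r_i(1-r_i)}\;z.
$$
They have unit norm, and their squared distance to $\mu_1$ is $2r_i\le\tau^2$. So they lie in $\mathcal C_1$.

Put $\zeta_h=\exp(\Delta\,u_h^\top(\mu_1-\mu_3))$. The contribution of pair $i$ to the numerator and denominator of head $h$ is $\zeta_h^i$ times an affine function of $i$.

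Let $P(\zeta)=\prod_{h:\zeta_h\ge4}(1-\zeta/\zeta_h)^2$, and expand $1/P(\zeta)=\sum_ib_i\zeta^i$. The coefficients $b_i$ are nonnegative, and $\sum_ib_i2^i=1/P(2)\le2^n$. Hence $\sum_{i\ge p}b_i\le2^{n-p}$. The absolute values of the coefficients of $P$ sum to at most $2^n$. Therefore
$$
P(\zeta)\sum_{i<p}b_i\zeta^i=1-P(\zeta)\sum_{i\ge p}b_i\zeta^i=1-\sum_{i=p}^{p+n-1}\kappa_i\zeta^i,\qquad\sum_i|\kappa_i|\le2^{-p_0}.
$$
This polynomial has a double zero at every $\zeta_h\ge4$. For each such head, one copy of pair $0$ contributes exactly as much as the signed combination of $\kappa_i$ copies of pair $i$.

Let $D=2^{p_0}k$. We define two inputs, with $i$ ranging over $p,\dots,p+n-1$.

- $X$ has $D$ copies of pair $0$ and $k/n+D\max(-\kappa_i,0)$ copies of pair $i$.
- $X'$ has $k/n+D\max(\kappa_i,0)$ copies of pair $i$.

Round these counts down. Add $\lceil4\rho k\rceil$ copies of $\mu_2$ to both inputs, and fill with $\mu_3$. Then $n_1\ge6\rho^2k$ in $X$ and $n_1\le4k$ in $X'$. So both are admissible, with opposite labels.

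If $\zeta_h\ge4$, the outputs would be equal for the unrounded counts and equal backgrounds. Rounding changes counts by a relative amount at most $n/k$. By Lemma 1, the outputs differ by $O(H\alpha)$.

If $\zeta_h<4$, every token in a pair has at most $4^{1/\Delta}$ times the weight of $\mu_3$. By Lemma 1, the outputs differ by $O(\alpha4^{1/\Delta})$.

Since $1/\Delta=O(H/\tau^2)$, Lemma 2 gives $\Gamma_H\le\alpha e^{O(H/\tau^2)}$. ∎

### E.2 An extrapolation lemma

**Lemma 5.** *Let $\beta\ge100n$. There are $\beta_1,\dots,\beta_n\in[\beta,3\beta]$ and a map $\kappa:[0,4]^n\to\mathbb R^n$ such that $\|\kappa(\lambda)\|_1\le2e^{8n}$, $\|\kappa(\lambda)-\kappa(\lambda')\|_1\le e^{8n}\|\lambda-\lambda'\|_\infty$, and, for all $r\ge0$,*
$$
\Big|\sum_i\kappa_i(\lambda)e^{-\beta_ir}(1-\lambda_ir)-1\Big|\le3\Big(\frac{3e^9\beta r}{n}\Big)^n .
$$

*Proof.* Let $He_j$ be the monic Hermite polynomials for a standard Gaussian $Z$. We use the classical facts that $\mathbb E\,He_j(Z)^2=j!$, that $He_j'=jHe_{j-1}$, and that the zeros of $He_j$ are symmetric and lie in $[-2\sqrt j,2\sqrt j]$.

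Let $\xi_i$ be the zeros of $He_n$. Put $\sigma=\beta/(2\sqrt n)$ and $\beta_i=2\beta+\sigma\xi_i$. On polynomials $P$ of degree below $n$, use the norm
$$
\|P\|^2=\mathbb E\,P(2\beta+\sigma Z)^2=\sum_iw_iP(\beta_i)^2.
$$
The second equality is Gauss quadrature, whose weights $w_i$ are positive and sum to $1$.

Expanding in Hermite polynomials gives $\|P'\|\le(\sqrt n/\sigma)\|P\|\le\|P\|/50$. For $j<n$ we have $|He_j(-4\sqrt n)|\le(4\sqrt n)^j$. By Cauchy–Schwarz,
$$
|P(0)|\le\Big(\sum_j(16n)^j/j!\Big)^{1/2}\|P\|\le e^{8n}\|P\|.
$$

Define $(T_\lambda P)_i=P(\beta_i)+\lambda_iP'(\beta_i)$, and give $\mathbb R^n$ the norm weighted by $w$. Then $T_0$ is a bijective isometry, and $\|T_\lambda-T_{\lambda'}\|\le\|\lambda-\lambda'\|_\infty/50$. So $\|T_\lambda^{-1}\|\le2$.

Define $\kappa(\lambda)$ by $\sum_i\kappa_iv_i=(T_\lambda^{-1}v)(0)$ for all $v\in\mathbb R^n$. The weighted norm is at most the sup norm, so both bounds on $\kappa$ follow.

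Finally, let $P$ be the Taylor polynomial of degree $n-1$ of $b\mapsto e^{-br}$ at $0$. Then $\sum_i\kappa_i(T_\lambda P)_i=P(0)=1$. Taylor's theorem, applied to the function and its derivative, gives
$$
\big|e^{-\beta_ir}(1-\lambda_ir)-(T_\lambda P)_i\big|\le\Big(1+\frac{4n}\beta\Big)\frac{(3\beta r)^n}{n!}.
$$
Multiply by $\|\kappa\|_1$ and use $n!\ge(n/e)^n$. ∎

### E.3 Lower bound

Put $\eta=\frac{\rho-1}{2(\rho+1)}$ and $\beta=c_0\min\{\mathcal E_H,\ell\}$, where $c_0\le1/5$ is a small constant. After fixing $c_0$, we choose $\tau_0$ and $\alpha_0$ small, which makes $\beta$ as large as we wish.

All queries will be constant, so every position receives the same tuple $o$ of head outputs. We construct a function $\Psi(x,o)$ and an $O(1)$-Lipschitz gate $G(o)\in[0,1]$ with three properties.

1. If $G(o)>0$, then $\sum_i\Psi(x_i,o)=0$. Moreover $|\Psi-1|\le\eta$ on $\mathcal C_1$ and $|\Psi+1|\le\eta$ on $\mathcal C_2$.
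2. For $x\in\mathcal C_3$, the function $e^{\beta/2}\Psi(x,o)$ is $O(1)$ and $O(1)$-Lipschitz.
3. If $G(o)<1$, then $n_*=\Omega(e^{-4\beta}L)$.

Given these, let $g(x,o)$ equal $1$ on $\mathcal C_1$, $-1$ on $\mathcal C_2$, and $-e^{\beta/2}G(o)\Psi(x,o)$ on $\mathcal C_3$. The caps are separated, so $g$ is $O(1)$-Lipschitz. By Property 1,
$$
yF=\frac{n_*-n_\#}L+\frac{e^{\beta/2}G(o)}L\,y\sum_{x_i\notin\mathcal C_3}\Psi(x_i,o)\ \ge\ \frac{\rho-1}{2\rho}\cdot\frac{n_*}L\big(1+e^{\beta/2}G(o)\big).
$$
By Property 3, this is $\Omega(\min\{\alpha e^{\beta/2},e^{-4\beta}\})$. Since $\beta\le\ell/5$, the minimum is $\alpha e^{\beta/2}$. For large $\beta$ we obtain $\Gamma_H\ge\alpha e^{\beta/4}$, as required.

**One head.** Use the query $u=\beta(\mu_1+\mu_2)$. With $w=\mu_1-\mu_2$, put
$$
\Psi(x,o)=e^{u^\top x-\beta}\,w^\top(x-o).
$$
Let $G$ interpolate linearly from $1$ for $|w^\top o|\le\eta/8$ to $0$ for $|w^\top o|\ge\eta/4$.

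The sum in Property 1 vanishes by the definition of $o$. The estimates there hold because $\beta\tau\le c_0$ and $\tau$ are small. Property 2 holds because $e^{u^\top x-\beta}\le e^{-\beta(1-\sqrt2\tau)}$ on $\mathcal C_3$.

If $G<1$, the voting tokens receive a constant share of the attention, since $|w^\top x|\le\sqrt2\tau$ on $\mathcal C_3$. Any two scores differ by at most $2\beta$. This gives Property 3.

**At least two heads.** Fix $c'>0$ with $3(3e^9c'/2)\le\eta/2$. Take $c_0\le c'/3$ and $n=\lceil\beta\tau^2/c'\rceil$. Then $2n\le2\lceil H/3\rceil\le H$. Also $n\le\beta/100$ when $\tau_0$ is small and $\beta$ is large.

For $j=1,2$, use $n$ heads with queries $\beta_i\mu_j$, where the $\beta_i$ come from Lemma 5. Call their outputs $o_{j,i}$, and put
$$
r_j(x)=1-\mu_j^\top x,\qquad\lambda_{j,i}=\frac1{\max\{r_j(o_{j,i}),1/4\}},
$$
$$
\Psi_j(x,o)=\sum_i\kappa_i(\lambda_j)\,e^{-\beta_ir_j(x)}\big(1-\lambda_{j,i}r_j(x)\big),\qquad\Psi=\Psi_1-\Psi_2 .
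$$
Let $G$ interpolate linearly from $1$ for $\min_{j,i}r_j(o_{j,i})\ge1/2$ to $0$ for $\min_{j,i}r_j(o_{j,i})\le1/4$.

If $G>0$, then $1/\lambda_{j,i}$ is the mean of $r_j$ under the weights $e^{-\beta_ir_j}$. So each term of $\Psi_j$ sums to zero over the tokens.

On $\mathcal C_j$ we have $r_j\le\tau^2/2$, and Lemma 5 gives $|\Psi_j-1|\le\eta/2$. On the other caps $r_j\ge0.9$. There $\Psi_j$ and its Lipschitz constant are $O(\beta e^{8n-0.9\beta})=O(\beta e^{-0.8\beta})$. This proves Properties 1 and 2.

If $G<1$, some head has $r_j(o_{j,i})<1/2$, so it gives at least $4/9$ of its attention to $\mathcal C_j$. Its scores differ by at most $3\beta(1+\tau)\le4\beta$. This proves Property 3 and completes the proof of Theorem 4. ∎
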